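# Beating Greedy for Interactive Submodular Set Cover is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guillory and Bilmes showed that a greedy strategy solves interactive submodular set cover within a factor $1+\ln(\alpha|H|)$. We prove that approximating the optimal cost within $(1-\epsilon)\ln(\alpha|H|)$ is PSPACE-hard under quasi-polynomial time reductions. The threshold $\ln|H|$ for exact active learning is sharp in the same sense. Polynomial time reductions give every constant factor, and the sharp bound $1-1/e$ for coverage on a budget. Barring a collapse of PSPACE, strategies with a better ratio than greedy do not even have short descriptions. For stochastic set cover on $N$ elements we prove PSPACE-hardness within $\Omega(\ln N/\ln\ln N)$, again under quasi-polynomial time reductions.

## 1 Introduction

Suppose an advertiser must reach everyone in a target group. Each advertisement can spread in several ways, and the advertiser sees what happened before choosing the next one. Guillory and Bilmes [10] model such tasks as *interactive submodular set cover*. They show that a greedy strategy is within a logarithmic factor of optimal. Should the advertiser look for something better?

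The usual reason to say no is that the problem contains set cover. This reason has nothing to do with interaction. The hard instances give no feedback, an exact set cover solver handles them, and their optimal solutions are short lists. It leaves open that an exact solver with some lookahead could play nearly optimally. It also leaves open that enough offline planning could produce a compact, nearly optimal policy.

We rule out both possibilities unless PSPACE collapses. Estimating the optimal cost within the greedy ratio is a coNP problem. We show that it becomes PSPACE-hard once the ratio is lowered by any constant factor. This is an analogue for PSPACE of Feige's threshold for set cover [7]. It holds for coverage objectives, and also for pure active learning. A second reduction gives a nearly tight bound when responses are independent and random.

## 2 Background

### 2.1 Interactive Submodular Set Cover

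An instance has a finite hypothesis class $H$, questions $Q$ with positive costs, and a nonempty set $q(h)$ of valid responses for each $q\in Q$ and $h\in H$. It also has an integer threshold $\alpha$ and, for each $h$, a monotone submodular function $F_h$ from sets of question-response pairs to nonnegative integers. An adversary answers each question with a response valid for a hidden target hypothesis. The player may stop when the observed set $S$ satisfies $F_h(S)\ge\alpha$ for every $h$ consistent with $S$.

Let $OPT$ be the least worst-case cost of a strategy. We assume that $OPT$ is finite, that the sets $q(h)$ are listed, and that each $F_h$ can be evaluated in polynomial time.

The greedy strategy of [10] costs at most $(1+\ln(\alpha|H|))\,OPT$. When $|H|=1$, the same proof shows that its objective is at least $(1-e^{-C/OPT})\alpha$ after it has spent $C$. The lower bound in [10] is $(1-\epsilon)\max(\ln\alpha,\ln|H|)$. It is inherited from set cover, and by [5] it holds assuming $\mathrm P\ne\mathrm{NP}$.

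### 2.2 Tools

We reduce from deciding a formula $\Psi=\exists x_1\forall y_1\cdots\exists x_n\forall y_n\,\psi$, which is PSPACE-complete. By adding dummy variables we assume that $n$ is large and $\psi$ has size at most $n$. *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$. We use the following known results.

**Assignment testers** [4]. For some constant $c_0>0$, any Boolean circuit can be converted in polynomial time to a list of two-variable constraints. The variables are the input bits and auxiliary variables over a fixed alphabet. Every accepted input extends to an assignment satisfying all constraints. An assignment whose input part has relative distance $\delta$ from the accepted inputs violates at least a $c_0\delta$ fraction of the constraints. Distance from the empty set is $1$.

**Parallel repetition** [19, 18, 5]. A two-prover game is a projection game if, for each pair of questions, each answer of the first prover is accepted with at most one answer of the second. There is a constant $0<c_1\le1$ such that if a projection game has value at most $1-\delta$, its $s$-fold repetition has value at most $e^{-c_1\delta^2s}$.

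**Expanders** (see [4]). For $0<\lambda\le1/2$ there is $D=\lambda^{-O(1)}$ such that, on any number of vertices, one can efficiently build a $D$-regular multigraph whose nontrivial normalized eigenvalues lie in $[-\lambda,\lambda]$.

**Harris's inequality** [12]. For increasing events on independent bits, the probability of the intersection is at least the product of the probabilities. This remains true if the order is reversed on any fixed set of bits.

**Limited independence.** Let $M$ bits have prescribed means that are powers of $1/2$, all at least $p$. Polynomials over a binary field give an explicit uniform sample space of size $(2M/p)^{O(s)}$ in which the bits have these means and any $s$ of them are independent.

## 3 Problem Statement

Our hard instances have the following form.

> **Cover Game**
>
> **Given:** A ground set $U$ of size $N$, questions with positive costs, and a set $A(q,r)\subseteq U$ for each possible response $r$ to each question $q$
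>
> **Repeat:** Ask a question $q$, receive a response $r$ from an adversary, and cover $A(q,r)$
>
> **Until:** $U$ is covered
>
> **Objective:** Minimize the worst-case total cost

By *approximating $OPT$ within $\tau$* we mean distinguishing $OPT\le C$ from $OPT>\tau C$, given an instance and a number $C$.

**Proposition 1.** *For interactive submodular set cover, $OPT$ is computable in polynomial space. Approximating it within $1+\ln(\alpha|H|)$ is in coNP.*

*Proof.* Repeating a question is useless, since the adversary can repeat its response. So it suffices to evaluate a game tree of depth $O(|Q|)$. Now let $\tau=1+\ln(\alpha|H|)$. If $OPT\le C$, every play of the greedy strategy costs at most $\tau C$. If $OPT>\tau C$, some play costs more. Such a play has polynomial length and can be checked in polynomial time. ∎

### 3.1 Connection to Interactive Submodular Set Cover

Fix $a\in[0,1]$. Split $U$ into $|H|=\lceil N^a\rceil$ groups of $\alpha=\lceil N^{1-a}\rceil$ elements, duplicating elements if necessary. Let $F_h$ count the covered elements of group $h$, and make every possible response valid for every hypothesis. This instance has the same optimum as the cover game, and $\alpha|H|\le4N$.

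### 3.2 Connection to Active Learning

Exact active learning asks the player to identify the target. With set-valued responses, greedy has ratio $\ln|H|+O(1)$ [11].

Given a cover game, take $H=U\cup\{h_0\}$. Every original response $r$ to $q$ is valid for $h_0$, and it is valid for $h\in U$ exactly when $h\notin A(q,r)$. For each $h\in U$, give every question one extra response that is valid only for $h$. An extra response ends the game at once. Otherwise the game ends exactly when $U$ is covered, so the optimum is unchanged.

Set-valued responses are essential to our results. If every $q(h)$ is a singleton, an optimal strategy is a tree with at most $|H|$ leaves, and deciding whether $OPT\le C$ is in NP.

### 3.3 Connection to Checkable Debates

Condon, Feigenbaum, Lund and Shor [2, 3] proved PCP theorems for PSPACE using debates with an adversarial or random opponent. Drucker [6] constructed debates that tolerate corrupted moves. Constant-factor PSPACE-hardness is known for online stochastic matching [17], and a sharp factor of $2$ is known for set cover reconfiguration [14]. We know of no earlier PSPACE-hardness result for interactive submodular set cover.

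A debate has a fixed order of moves and a single transcript. Our player chooses the order and can afford about $\ln N$ attempts at each move. Much of our construction addresses this difference. Its covering gadget descends from the partition systems of Lund and Yannakakis [15] and Feige [7]. Its use of expanders follows the degree reduction of Moshkovitz and Raz [16].

## 4 Example

A natural first attempt shows what the reduction must achieve. This section is only motivation.

Let some questions simulate a play of $\Psi$. Let the others form a set cover instance that certifies a win. Suppose the responses cover a fraction $\delta$ of $U$ and the certificate covers the rest. A cheating player can imagine a play against a careless opponent and buy its certificate. If different imagined plays leave roughly independent sets uncovered, then $\ln N/\ln(1/\delta)$ certificates cover everything.

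To approach $\ln N$, we therefore make almost all coverage depend on responses. We play $\Psi$ in a constant number of stages. Each question is a move in its own stage and also carries part of a certificate for the earlier stages. The set it covers avoids whatever those stages are *claimed* to have covered. True claims produce nearly disjoint sets, while imagined claims do essentially no better than independent sets.

## 5 Hardness of Approximation

### 5.1 A Game Without Turns

A *slot game* has $Z$ slots, each with its own questions. Let $\Sigma$ be the set of question-response pairs. A *transcript* $X\in\Sigma^Z$ lists one pair per slot, and a circuit specifies which transcripts are accepted. The player may ask questions in any order, and may ask several in one slot. At any moment, a pair is *genuine* for a slot if it has actually occurred there.

**Lemma 1.** *Fix $\beta>0$. From $\Psi$ and a positive integer $\ell$, one can build in time $\mathrm{poly}(n,\ell)$ a slot game with the following properties.*

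1. *If $\Psi$ is true, the player can ask one question per slot and always obtain an accepted transcript.*
2. *If $\Psi$ is false, the adversary can ensure that, as long as at most $\ell Z$ questions have been asked,*
$$\text{every accepted transcript is genuine in at most }\beta Z\text{ slots.}\tag{1}$$

*Proof.* Choose a constant $\gamma\le\beta/5$ with $1/\gamma$ an integer, and let $m=n/\gamma$. A *prefix* assigns values to $x_1,y_1,\dots,x_i,y_i$ for some $0\le i\le n$. It is complete if $i=n$. It is true or false according to the remaining formula.

The intended play has $m$ rounds. It maintains a list of prefixes, initially just the empty one. In each round the player forms a *message*, consisting of the list and a proposed next $x$-value for each incomplete prefix on it. A response consists of an index into the list and a $y$-value, so it names an extension of one prefix. Responses that name no extension are ignored. Letting the opponent return to any earlier prefix is in the spirit of [2, 6].

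The list will have at most $1+m/\gamma$ entries, so messages can be written with $d=\mathrm{poly}(n)$ bits. Put $s=2\ell m/\gamma+1$ and choose a prime $P$ between $sd/\gamma$ and $2sd/\gamma$. View each $d$-bit string as the coefficients of a polynomial over $\mathbb F_P$.

Each round has one slot for each point of $\mathbb F_P$, so $Z=mP$. A question in a slot specifies a value at that point. In the intended play the player asks the $P$ questions on the graph of the message. Every response received in at least $\gamma P$ slots of the round then adds its extension to the list. We accept a transcript if it follows these rules and its final list has no false complete prefix. This is decidable in polynomial time.

If $\Psi$ is true, the player proposes winning moves, and every listed prefix is true.

Suppose $\Psi$ is false. For a message $M$, let $r(M)$ be a response that extends a longest false prefix in $M$ to another false prefix. If this is undefined, choose $r(M)$ arbitrarily. Call $M$ *active* in a round once at least $\gamma P$ distinct questions of that round on its graph have been asked. The adversary answers a new question with $r(M)$ for some active $M$ whose graph contains it, and arbitrarily if there is none. A repeated question receives its previous response.

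Distinct graphs share fewer than $d$ points. Hence $s$ active messages in one round would require at least
$$s\gamma P-s^2d/2\ \ge\ s\gamma P/2\ >\ \ell Z$$
questions, and so fewer than $s$ are active.

Consider the asked questions on the graph of any $M$. At most $\lceil\gamma P\rceil\le2\gamma P$ were asked before $M$ became active. At most $sd\le\gamma P$ lie on another active graph. All the others received $r(M)$.

Now take an accepted transcript, and a round of it with message $M$ and at least $4\gamma P$ genuine slots. At least $\gamma P$ of these show $r(M)$, so the longest false prefix grows. This happens in fewer than $n$ rounds. The genuine fraction is therefore at most $4\gamma+n/m\le\beta$. ∎

### 5.2 Checking a Transcript

In this subsection we fix a slot game and a set of genuine pairs for each slot.

**Lemma 2.** *One can build in polynomial time a list of tests on a set of variables that includes the $Z$ slots. Each test names three variables and a set of allowed value triples. The first variable of a uniformly random test is a uniformly random slot. Every accepted transcript extends to an assignment passing all tests.*

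*Give one prover a random test, and give a second prover one of its three variables at random. The first returns a triple, whose first value is its* claim. *The second returns a value. They* agree *if the triple is allowed and matches this value. There is an absolute constant $C_0\ge1$ such that (1) implies*
$$\Pr[\text{the claim is genuine}]\le\beta+C_0\Pr[\text{the provers do not agree}].\tag{2}$$

*Proof.* Encode each symbol of $\Sigma$ with the Hadamard code, which has relative distance $1/2$. Apply the assignment tester to the circuit that accepts encodings of accepted transcripts. A test consists of a slot and a constraint. Its variables are that slot and the two variables of the constraint, with each input bit replaced by the slot that determines it. A triple is allowed if its values lie in the proper alphabets and satisfy the constraint.

Let deterministic provers fail to agree with probability $\eta$. The second prover defines an assignment, which we may assume uses the proper alphabets. Except on a $3\eta$ fraction of tests, the triple is allowed and equals this assignment. The slot values of the assignment are therefore within distance $6\eta/c_0$ of an accepted transcript. This gives (2) with $C_0=3+6/c_0$. If no transcript is accepted, then $3\eta\ge c_0$ and (2) is trivial. By linearity, (2) also holds for provers with shared randomness. ∎

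We play $t$ copies of this game in parallel. A *view* $v$ is a $t$-tuple of tests, whose first variables are the slots $z_1(v),\dots,z_t(v)$. A *label* $a$ for $v$ is a $t$-tuple of allowed triples, with claims $a[1],\dots,a[t]$. Given an integer $k\ge2$, call a label *grounded* if more than $t/k$ of its claims are genuine.

**Lemma 3.** *For each $k$ there are $\beta,c_2>0$ such that (1) implies the following. The probability that the provers agree in all $t$ copies and the first prover's label is grounded is at most $2e^{-c_2t}$.*

*Proof.* Let $B$ be a large integer and put $\beta=1/(2B)$. The *bundle game* consists of $B$ copies. The provers win it if they agree in all copies and some claim is genuine. This is a projection game. If they lose with probability $\eta$, then applying (2) to each copy gives $1-\eta\le B(\beta+C_0\eta)$. Thus $\eta\ge\delta:=1/(4BC_0)$.

Let $E$ be the event in the lemma and let $s=\lfloor t/(2kB)\rfloor$. Draw $s$ bundles of $B$ coordinates at random without replacement. Given an outcome in $E$, each draw has a genuine claim with conditional probability at least $1/(2k)$. For any fixed choice of bundles, parallel repetition bounds the probability of winning them all. Hence
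$$\Pr[E]\,(1-e^{-B/(2k)})^s\le e^{-c_1\delta^2s}.$$
Choose $B$ so large that $1-e^{-B/(2k)}\ge e^{-c_1\delta^2/2}$. Then $\Pr[E]\le e^{-c_1\delta^2s/2}$, which has the stated form. ∎

A question in our cover game can describe only a few views, so we next reduce the degree of this game.

An *edge* is a view together with a choice of one variable from each of its tests. Its *end* is the chosen $t$-tuple of variables. A label *projects* along an edge to the corresponding $t$ values. For each end $u$, put a $D$-regular expander with parameter $\lambda$ on the set $E_u$ of edges with that end.

Each edge defines a *star*, the ordered list of its $D$ neighbors in the expander. A *pointer* in $\{1,\dots,D\}$ selects an entry of a star, and hence a view. A *labeling* of a star gives each entry a label for its view, so that all $D$ labels have the same projection. An assignment passing all tests gives a labeling of every star.

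By regularity, each view is selected by exactly $3^tD$ star-pointer pairs. Number these by $\rho\in\{1,\dots,3^tD\}$. Then pairs $(v,\rho)$ correspond bijectively to star-pointer pairs.

**Lemma 4.** *Assume (1) with the $\beta$ of Lemma 3. Give each view a list of at most $L$ labels, and each star a list of at most $L$ labelings. Choose a star and pointer uniformly. The probability that some listed labeling gives the selected entry a grounded label from its view's list is at most $L^2(\lambda+2e^{-c_2t/2})$.*

*Proof.* Let $A_{u,b}\subseteq E_u$ contain the edges whose view has a listed grounded label projecting to $b$. Let $\mu_{u,b}$ be its density, so that $\sum_b\mu_{u,b}\le L$.

Let the first prover return a random listed label, and let the second return a $b$ maximizing $\mu_{u,b}$. Lemma 3 gives $\mathbb E\max_b\mu_{u,b}\le2Le^{-c_2t}$, where $u$ is the end of a uniform edge.

Let $f_b$ be the fraction of a star's entries that lie in $A_{u,b}$. Over the stars in $E_u$, the eigenvalue bound gives $\mathbb Ef_b^2\le\mu_{u,b}^2+\lambda^2\mu_{u,b}$. Summing over $b$ and averaging over $u$,
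$$\mathbb E\max_bf_b^2\le2L^2e^{-c_2t}+\lambda^2L.$$
Each labeling has a single projection, so the probability in question is at most $L\,\mathbb E\max_bf_b$. Cauchy–Schwarz completes the proof. ∎

### 5.3 The Reduction

Fix a small $\kappa\le1/16$ that is a power of $1/2$, and let $k=\kappa^{-2}$. Implicit constants may depend on $\kappa$. The reduction also takes an integer $W\ge2$, the budget we will show to be insufficient. For $t$ a power of two, set
$$p=\frac\kappa t,\qquad\theta=(1-p)^t,\qquad\ell=\left\lceil\frac{2(kt+k+1)W}{\kappa^2\theta^k}\right\rceil.$$
Then $1-\kappa\le\theta\le e^{-\kappa}$, $\theta^k\le\kappa$, and $\ell=O(tW)$. Take $\beta$ and $c_2$ from Lemma 3. Choose $t=O(\log W)$ and $\lambda=W^{-O(1)}$ so that
$$k^3(t\ell)^2(\lambda+2e^{-c_2t/2})\le\kappa/2.\tag{3}$$
Build the slot game of Lemma 1, together with its views and stars.

**Blocks and copies.** A *block* $\omega$ consists of views $v_1,\dots,v_k$ and numbers $\rho_{j,j'}\in\{1,\dots,3^tD\}$ for $1\le j<j'\le k$. The pair $(v_j,\rho_{j,j'})$ determines a star $\sigma_{j,j'}$ and a pointer $\pi_{j,j'}$. At stage $j$ there is a separate *copy* of the slot game for each possible value of
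$$g_j(\omega)=\big(\sigma_{1,j},\dots,\sigma_{j-1,j};\ (\rho_{j_1,j_2})_{j_1<j_2<j}\big).$$
We use two properties of this definition.

- The copy $g_j(\omega)$ depends only on $v_1,\dots,v_{j-1}$ and the numbers $\rho$ whose second index is at most $j$.
- For a uniform block, $g_j(\omega)$ is uniform over the $G_j$ copies of stage $j$, and it is independent of $v_j$.

**Plans.** Consider a copy with stars $\sigma_1,\dots,\sigma_{j-1}$. A *plan* for it gives a labeling of $\sigma_{j_1}$ for every $j_1<j$ and every sequence of $j_1-1$ pointers. A block that uses this copy reads labels $a_1,\dots,a_{j-1}$ from the plan. Here $a_{j_1}$ is entry $\pi_{j_1,j}$ of the labeling indexed by $(\pi_{1,j},\dots,\pi_{j_1-1,j})$.

**Items.** A stage $j$ *piece* is a tuple $(a_1,\dots,a_{j-1};i,x)$ of labels, an index $i\le t$, and a pair $x\in\Sigma$. The *pieces of a sequence* $(a_1,\dots,a_j)$ are the $jt$ pieces
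$$(a_1,\dots,a_{j_1-1};\,i,\,a_{j_1}[i]),\qquad j_1\le j,\quad i\le t.$$
An *item* is either a piece or a full sequence $(a_1,\dots,a_k)$. The *history* of the piece $(a_1,\dots,a_{j-1};i,x)$ consists of the pieces of $(a_1,\dots,a_{j-1})$. The history of a full sequence consists of its own $kt$ pieces.

A *marking* is a subset of the pieces. An item *catches* a marking if nothing in its history is marked and, when the item is a piece, it is itself marked.

Let $\mathcal M$ be a sample space of markings in which each piece is marked with probability $p$ and any $kt(kt+1)\ell$ marks are independent. The *weight* of an item is the fraction of $\mathcal M$ that it catches. This is $p\theta^{j-1}$ for a stage $j$ piece and $\theta^k$ for a full sequence.

**The cover game.** The ground set consists of the pairs of a block and a member of $\mathcal M$. Questions *buy* items in blocks. An element is covered when an item bought in its block catches its marking. There are two kinds of question.

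- A *stage $j$ question* consists of a stage $j$ copy $g$, a plan for $g$, and a slot game question in some slot $z$. It costs $\kappa\theta^{j-1}/(ZG_j)$ and has the responses of the slot game. Let $x\in\Sigma$ be the resulting pair. In each block with $g_j(\omega)=g$, and for each $i$ with $z_i(v_j)=z$, it buys $(a_1,\dots,a_{j-1};i,x)$, where the labels are read from the plan.
- A *closing question* buys one full sequence in one block. It has a single response, and it costs $\theta^k$ divided by the number of blocks.

To ensure feasibility, we add one question of cost $W+1$ that covers everything.

The cost of a stage or closing question equals the expected weight it buys in a uniform block. There are $(nW)^{O(\log W)}$ blocks, labels and items. A plan contains at most $kD^k=W^{O(1)}$ labels. The whole construction therefore takes time $n^{W^{O(1)}}$.

### 5.4 Analysis

**Lemma 5.** *If $\Psi$ is true, then $OPT\le1+\kappa$.*

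*Proof.* Play the stages in order. In every copy, use Lemma 1 to obtain an accepted transcript, and extend it to an assignment passing all tests.

All questions in a stage $j$ copy use the following plan. For $j_1<j$, a sequence of $j_1-1$ pointers selects views $v_1,\dots,v_{j_1-1}$ from the copy's stars. Together with the copy's numbers $\rho$, these views determine a stage $j_1$ copy, which has already been played. Use its assignment to label $\sigma_{j_1}$.

In a block $\omega$, let $a_j$ be the label that the assignment of $g_j(\omega)$ gives to $v_j$. The block reads these same labels from every plan it uses. Hence all pieces of $(a_1,\dots,a_k)$ are bought in it. Ask the closing question for this sequence as well.

If a marking contains a piece of the sequence, it is caught by a marked piece of least stage. Otherwise it is caught by the full sequence. The total cost is
$$\sum_{j=1}^k\kappa\theta^{j-1}+\theta^k\le\frac\kappa{1-\theta}\le1+\kappa.\qquad∎$$

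Call a set of items *scattered* if it has at most $(kt+1)\ell$ members and contains at most $3t$ pieces of any one full sequence.

**Lemma 6.** *If $\Psi$ is false, the adversary can ensure the following. As long as the total cost is at most $W$, the items bought are scattered in all but a $\kappa$ fraction of blocks.*

*Proof.* The adversary ignores plans and runs the strategy of Lemma 1 separately in each copy. Fix a moment at which the total cost is at most $W$.

Call a block *overloaded* if any of the following holds:

- One of its $k$ copies has received more than $\ell Z$ questions.
- For some $i$ and $j$, slot $z_i(v_j)$ of copy $g_j(\omega)$ has received more than $\ell$ questions.
- The block has received more than $\ell$ closing questions.

By Markov's inequality, each of these $kt+k+1$ events has probability at most $W/(\kappa\theta^k\ell)$. So at most a $\kappa/2$ fraction of blocks is overloaded. Every other block has at most $(kt+1)\ell$ bought items.

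Suppose that in a block that is not overloaded, more than $3t$ pieces of some $(a_1,\dots,a_k)$ are bought. Then three stages $j<j'<j''$ each contribute more than $t/k$ of them. It follows that $a_j$ is grounded with respect to copy $g_j(\omega)$. Moreover, $a_j$ is the $j$th label both of a bought stage $j'$ piece and of a bought stage $j''$ piece.

Fix $j,j',j''$, and condition on all of $\omega$ except $(v_j,\rho_{j,j''})$. What remains random is a uniform star $\sigma_{j,j''}$ with a uniform pointer. The copy $g_j(\omega)$ is now fixed. We may assume it satisfies (1), since otherwise the block is overloaded.

The stage $j'$ copy, slots and pointers depend only on $v_j$. The questions asked in these $t$ slots therefore give a list of candidates for $a_j$ that depends only on $v_j$.

The stage $j''$ copy depends only on the star $\sigma_{j,j''}$. Its $t$ slots and its first $j-1$ pointers are fixed. The questions asked in these slots therefore give a list of labelings of $\sigma_{j,j''}$ that depends only on that star.

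Replace any list longer than $t\ell$ by the empty list. This affects only overloaded blocks. Lemma 4 now applies with $L=t\ell$. By (3), a union bound over $j,j',j''$ contributes at most $\kappa/2$. ∎

**Lemma 7.** *A scattered set of total weight $y$ leaves at least an $e^{-y/(1-5\kappa)}$ fraction of $\mathcal M$ uncaught.*

*Proof.* The event depends on at most $kt(kt+1)\ell$ marks, so we may treat all marks as independent. Remove from each item's history the pieces that belong to the scattered set. This only makes the items catch more markings. Each history loses at most $3t$ pieces, so an item of weight $w\le\kappa$ now catches a marking with probability at most $w(1-\kappa)^{-3}\le2\kappa$.

The event that a modified item fails to catch the marking is decreasing in the marks of pieces in the set. It is increasing in all other marks. By Harris's inequality and $1-x\ge e^{-x/(1-x)}$, all items fail with probability at least
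$$\exp\left(-\frac{y}{(1-\kappa)^3(1-2\kappa)}\right)\ge e^{-y/(1-5\kappa)}.\qquad∎$$

We can now show that the whole coverage curve of the greedy strategy is optimal.

**Theorem 1.** *Fix $x,\epsilon>0$. Under polynomial time reductions, it is PSPACE-hard to distinguish the following two kinds of cover game:*

- *$OPT\le1$;*
- *the adversary can keep the covered fraction at most $1-e^{-x}+\epsilon$ as long as the cost is at most $x$.*

*In particular, approximating $OPT$ within any constant factor is PSPACE-hard.*

*Proof.* Take $W=\lceil2x\rceil+2$, so that the reduction takes polynomial time. Suppose $\Psi$ is false and the player has spent $C\le W$. By Lemma 6, at least a $1-\kappa$ fraction of blocks have scattered items. Their average bought weight is at most $C/(1-\kappa)$. By Lemma 7 and convexity, the uncovered fraction is at least $(1-\kappa)e^{-C/(1-6\kappa)}$.

Divide all costs by $1+\kappa$, apply Lemma 5, and take $\kappa$ small. For the last statement, take $\epsilon<e^{-x}$. ∎

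The case $x=1$ is the threshold $1-1/e$. For the logarithmic threshold we must also shrink the ground set.

**Theorem 2.** *Fix $\epsilon>0$. Under deterministic quasi-polynomial time reductions, it is PSPACE-hard to approximate $OPT$*

1. *within $(1-\epsilon)\ln(\alpha|H|)$ for interactive submodular set cover, even with coverage objectives and for any fixed split $a$ in Section 3.1;*
2. *within $(1-\epsilon)\ln|H|$ for exact active learning.*

*Proof.* Take $W=\lceil\ln^2n\rceil$. Enumerate all scattered sets of weight at most $W/(1-\kappa)$. There are at most $n^{W^{O(1)}}$ of them. By Lemma 7, each leaves at least an $e^{-W/(1-6\kappa)}$ fraction of $\mathcal M$ uncaught.

Repeatedly choose a marking left uncaught by the largest number of remaining sets, and discard those sets. After $e^{W/(1-6\kappa)}W^{O(1)}\ln n$ steps, no set remains. Keep only the chosen markings in each block, leaving costs and weights unchanged. For large $n$,
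$$\ln(4N)\le\frac W{1-6\kappa}+O(\log n\log\log n)\le\frac W{1-7\kappa}.$$

If $\Psi$ is true, we still have $OPT\le1+\kappa$. If $\Psi$ is false and the player has spent at most $W$, Lemma 6 gives a block whose items are scattered and have weight at most $W/(1-\kappa)$. That block has an uncovered element, so $OPT>W$.

The gap is $W/(1+\kappa)\ge(1-8\kappa)\ln(4N)$. Take $\kappa\le\epsilon/8$ and apply Sections 3.1 and 3.2. ∎

The next consequence allows unlimited computation before play begins.

**Corollary 1.** *Represent a strategy by a circuit that maps histories to questions. The circuit may depend arbitrarily on the instance.*

1. *If every instance with $\alpha|H|$ sufficiently large has a strategy of quasi-polynomial size and ratio $(1-\epsilon)\ln(\alpha|H|)$, then $\mathrm{PSPACE}\subseteq\Sigma_2\mathrm{TIME}(2^{(\log n)^{O(1)}})$.*
2. *If every instance has a strategy of polynomial size and some fixed constant ratio, then $\mathrm{PSPACE}=\Sigma_2^p$.*

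*If the circuits may call an NP oracle, the same conclusions hold with $\Sigma_3$ in place of $\Sigma_2$.*

*Proof.* Apply the reduction of Theorem 2 or Theorem 1, with threshold $C$ and gap $\tau$. Under the assumption, $\Psi$ is true exactly when there exists a small circuit that, for all response sequences, finishes at cost at most $\tau C$. In both reductions $\tau C$ divided by the least cost obeys the same bound as the running time. So each play can be checked in the stated time. ∎

## 6 Random Responses

In *stochastic set cover*, each question's response is drawn once, independently, from a known distribution, and we minimize expected cost. Independent models of this kind go back to [9], and greedy has ratio $1+\ln N$ [13].

The adversary of Lemma 1 coordinates many responses, which independent draws cannot do. We replace it with a hash tree whose layers are separated by error-correcting codes. The responses serve as the random oracle in a Fiat–Shamir transformation [8], and messages are extracted from Merkle trees as in [1]. Merging claims along a curve is a standard device of interactive proofs; compare [3].

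**Lemma 8.** *From $\Psi$ and an integer $T$, one can build in time $\mathrm{poly}(n,T)$ a slot game with independent uniform responses. Some slots are written several times in the transcript, and the transcript length $Z=\mathrm{poly}(n)$ does not depend on $T$. If $\Psi$ is true, one question per slot always suffices to obtain an accepted transcript. If $\Psi$ is false, then for any strategy asking at most $T$ questions, (1) holds with probability at least $1/2$, where $\beta=1-\Omega(1/\log n)$.*

*Proof.* Work over a prime field $\mathbb F$, whose size is chosen below. The arithmetization of [20, 21] gives polynomials $f_0,\dots,f_s$ on $\mathbb F^{2n}$, with $s$ and all degrees at most $\mathrm{poly}(n)$. The constant $f_0\in\{0,1\}$ is the truth value of $\Psi$, and $f_s$ is efficiently computable. For $i<s$, the value $f_i(x)$ is efficiently computable from the values of $f_{i+1}$ at two points determined by $x$.

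*The rounds.* There are $2s$ rounds. They maintain a list of assertions of the form $f_i(x)=b$, starting with $f_0(0)=1$. For each level $i<s$ that has assertions, let $\Gamma_i$ be the interpolating curve through the points those assertions require.

A message contains the current list and, for each such $i$, a univariate polynomial $\phi_i$ that purports to equal $f_{i+1}\circ\Gamma_i$. Its degree must be at most a bound $\Delta=\mathrm{poly}(n)$ on the degree of that composition, and its values must imply the level $i$ assertions. A challenge $r\in\mathbb F$ then adds the assertions $f_{i+1}(\Gamma_i(r))=\phi_i(r)$. At the end, all level $s$ assertions must be true. If $\Psi$ is true, truthful messages always succeed.

Call $r$ *bad* for a message if it is a root of a nonzero $\phi_i-f_{i+1}\circ\Gamma_i$. At most $s\Delta$ values are bad, and a malformed message has none. If $\Psi$ is false, each challenge that is not bad raises the highest level with a false assertion. So a successful play has bad challenges in more than half its rounds.

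*The slots.* Pad a message to $y^0\in\mathbb F^{2^J}$, where $J=O(\log n)$. Its round has $J$ layers, and layer $j$ has $2^{J-j}$ slots. Questions lie in $\mathbb F^4$ and responses lie in $\mathbb F$.

In the intended play, the questions of layer $j$ spell the rate $1/2$ Reed–Solomon encoding of $y^{j-1}$, four symbols per slot. The responses form $y^j$. The single symbol $y^J$ is the challenge. We accept the transcripts that follow these rules and describe a successful play. We repeat slots in the transcript so that all layers occupy equal shares.

Distinct codewords agree in fewer than half the slots of a layer. Hence a word that matches a codeword in at least $3/4$ of the slots decodes to that codeword.

*Extraction.* Whenever a new question is asked in layer $J$, decode it to a string $\hat y^{J-1}$ before its response is drawn. Then proceed through $j=J-1,\dots,1$. Fill each slot of layer $j$ with a question previously asked there whose response was the corresponding symbol of $\hat y^j$, if there is one. Decode the resulting word to a nearest codeword, obtaining $\hat y^{j-1}$.

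The following three statements hold except with probability at most $(T^2+T^22^{J+1}+Ts\Delta)/|\mathbb F|$:

- Distinct questions have distinct responses.
- No response equals a symbol extracted before that response was drawn.
- No layer $J$ response is bad for the message $\hat y^0$ extracted from its question.

Choose $|\mathbb F|=\mathrm{poly}(n,T)$ large enough for the codes and curves, and so that this probability is at most $1/2$. Assume the three statements hold.

Take an accepted transcript, and a round in which every layer is at least $3/4$ genuine. Its layer $J$ question was really asked, and the extraction from it has $\hat y^{J-1}=y^{J-1}$. Suppose $\hat y^j=y^j$. By the second statement, every genuine slot of layer $j$ was answered before this extraction. By the first, it was filled correctly. Hence $\hat y^{j-1}=y^{j-1}$.

By induction $\hat y^0=y^0$, so this round's challenge is not bad. If $\Psi$ is false, more than half the rounds must therefore have a layer that is less than $3/4$ genuine. This gives (1) with $\beta=1-1/(8J)$. ∎

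**Theorem 3.** *There is a constant $c>0$ such that approximating stochastic set cover within $c\ln N/\ln\ln N$ is PSPACE-hard under deterministic quasi-polynomial time reductions.*

*Proof.* Let $W=\lceil\ln^5n\rceil$ and let $t=\Theta(\ln^3n)$ be a power of two. Apply Lemma 8 with $T=WZ$, and then apply Lemma 2, treating each occurrence of a slot as a separate variable.

Suppose (1) holds. By (2), the provers agree with a genuine claim with probability at most $1-(1-\beta)/(C_0+1)$. By parallel repetition, they do so in all $t$ copies with probability at most $n^{-\Omega(1)}$.

The blocks are now the edges. A marking marks each pair $(i,x)$, for $i\le t$ and $x\in\Sigma$, with probability $1/t$. It marks each possible projection $b$ with probability $1/2$. There are three kinds of question.

- A slot game question with outcome $x$ buys $(i,x)$ in each block where $z_i(v)$ is its slot. It covers the markings in which $(i,x)$ is marked. Its cost is its slot's share of the transcript.
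- A question $(u,b)$ buys $b$ in each block with end $u$. It covers the markings in which $b$ is marked.
- A question $(v,a)$ buys the label $a$ in each block with view $v$. It covers the markings in which neither the projection of $a$ nor any $(i,a[i])$ is marked.

Questions of the last two kinds are deterministic, and each costs the fraction of blocks in which it acts. We again add a question of cost $W+1$ that covers everything.

If $\Psi$ is true, the player obtains an accepted transcript and extends it to an assignment passing all tests. Buying its label for each view and its projection for each end covers everything, at total cost $3$.

Suppose $\Psi$ is false. Stop any strategy just before its cost exceeds $W$. It has then asked at most $T$ slot game questions, so (1) holds with probability at least $1/2$. Assume that it does.

By Markov's inequality, at least half the blocks have at most $6tW$ bought pairs, $6W$ bought projections and $6W$ bought labels. Among these, consider the blocks in which some bought label has its projection and all its $t$ pairs bought. Provers who answer with random bought labels and projections win on each such block with probability at least $1/(36W^2)$. These blocks therefore form at most a $36W^2n^{-\Omega(1)}<1/2$ fraction of all blocks.

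So in some block the three size bounds hold, and every bought label has an unbought pair or an unbought projection. A marking is uncovered there if all bought pairs and projections are unmarked and each bought label has a marked unbought one. By Harris's inequality, this has probability at least
$$(1-1/t)^{6tW}\,2^{-6W}\,t^{-6W}=t^{-O(W)}.$$

The event involves $O(tW)$ marks, and there are quasi-polynomially many such collections of purchases. Limited independence and the selection procedure of Theorem 2 therefore produce $t^{O(W)}$ markings, such that each collection leaves one of them uncovered. With these markings, every strategy has expected cost at least $W/2$.

There are $n^{O(t)}$ blocks, so $\ln N=O(W\ln\ln n)$. The gap $W/6$ is thus $\Omega(\ln N/\ln\ln N)$. ∎

## 7 Future Work

Our logarithmic bounds use quasi-polynomial time reductions and unequal costs. In Theorem 2 the number of questions is also superpolynomial in $\alpha|H|$. We do not know whether the sharp logarithmic threshold holds under polynomial time reductions.

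For independent responses, a factor of $\ln\ln N$ separates Theorem 3 from the greedy bound. It arises because forging one layer of a hash tree defeats a round. A slot game with random responses that satisfies (1) for arbitrarily small $\beta$ would be a natural route to closing this gap.

## References

[1] E. Ben-Sasson, A. Chiesa, and N. Spooner. Interactive oracle proofs. In *TCC*, 2016.

[2] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Probabilistically checkable debate systems and nonapproximability of PSPACE-hard functions. *Chicago Journal of Theoretical Computer Science*, 1995.

[3] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 1997.

[4] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 2007.

[5] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

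[6] A. Drucker. Efficient probabilistically checkable debates. In *RANDOM*, 2011.

[7] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

[8] A. Fiat and A. Shamir. How to prove yourself: Practical solutions to identification and signature problems. In *CRYPTO*, 1986.

[9] M. Goemans and J. Vondrák. Stochastic covering and adaptivity. In *LATIN*, 2006.

[10] A. Guillory and J. Bilmes. Interactive submodular set cover. In *ICML*, 2010. arXiv:1002.3345.

[11] S. Hanneke. The cost complexity of interactive learning. Manuscript, 2006.

[12] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.

[13] L. Hellerstein, D. Kletenik, and S. Parthasarathy. A tight bound for stochastic submodular cover. *JAIR*, 2021.

[14] S. Hirahara and N. Ohsaka. Optimal PSPACE-hardness of approximating set cover reconfiguration. In *ICALP*, 2024.

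[15] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 1994.

[16] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 2010.

[17] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. In *EC*, 2021.

[18] A. Rao. Parallel repetition in projection games and a concentration bound. *SIAM Journal on Computing*, 2011.

[19] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

[20] A. Shamir. IP = PSPACE. *Journal of the ACM*, 1992.

[21] A. Shen. IP = PSPACE: Simplified proof. *Journal of the ACM*, 1992.
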